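# Matching upper and lower bounds on the number of Newton systems for minimizing unitarily invariant norms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a unitarily invariant norm over an affine space of symmetric $n\times n$ matrices by deterministic methods that access the constraints only through Newton systems. To each norm we attach an explicit number $\kappa\le n^{1/3}$. A method based on a kernel function attains relative error $\epsilon$ with $O(\kappa\epsilon^{-1}\log^8(2n/\epsilon))$ systems. Every method with approximation ratio $A$ needs more than $\kappa/(72A)$ systems, whatever scalings and right-hand sides it uses. For fixed accuracy this determines the complexity of every such norm up to logarithmic factors. Both bounds also hold for symmetric norms of vectors, so the known exponents for $\ell_1$, $\ell_\infty$ and $\ell_p$ regression are optimal in this model. Only Newton systems are counted; other computation is free.

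**Keywords** Kernel function · Newton system · Semidefinite optimization · Unitarily invariant norm · Lower complexity bound

**AMS Subject Classifications** 90C22 · 90C25 · 90C51 · 90C60

## 1 Introduction

Let $\mathbf E$ be either the space $\mathbf S^n$ of symmetric matrices or its subspace $\mathbf D^n\cong\mathbf R^n$ of diagonal matrices, with inner product $X\bullet S=\mathrm{Tr}(XS)$. Given $C\in\mathbf E$, a linear subspace $L\subseteq\mathbf E$ and a unitarily invariant norm $\|\cdot\|_g$, we consider the problem

$$\omega(L)=\min\{\|C-Z\|_g: Z\in L\}.\tag{P}$$

Writing $\|\cdot\|_{g_*}$ for the dual norm, its dual problem is

$$\omega(L)=\max\{C\bullet S: S\in L^\perp,\ \|S\|_{g_*}\le1\}.\tag{D}$$

For the spectral, nuclear and Ky Fan norms, (P) is a semidefinite optimization (SDO) problem. For $\mathbf E=\mathbf D^n$ it includes $\ell_p$ regression.

An iteration of a primal-dual interior-point method (IPM) solves a *Newton system*

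$$HD_X+D_S=R,\qquad D_X\in L,\quad D_S\in L^\perp,\tag{1}$$

where $H$ is a self-adjoint positive definite operator and $L$ is the subspace given by the linear constraints. Equivalently, $D_X$ minimizes $\frac12D\bullet HD-R\bullet D$ over $L$, so (1) is a weighted least-squares problem.

In the kernel-function approach [4, 17], $H$ is the Nesterov–Todd scaling and $R$ comes from a trace function $\mathrm{Tr}\,\psi(V)$. Kheirfam [14] analyzed a kernel $\psi$ with a cotangent barrier term for SDO. He obtained $O(n^{3/4}\log(n/\epsilon))$ iterations for large updates and $O(\sqrt n\log(n/\epsilon))$ for small updates, and he asked which choice of parameters and step size minimizes the count.

All these choices, and the choice of kernel, are ways of selecting the next pair $(H,R)$. We therefore ask how few systems (1) suffice when $H$ and $R$ are unrestricted. We answer this for (P) at fixed accuracy, for every norm, up to logarithmic factors.

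### 1.1 The matrix norms and the main result

A *symmetric gauge* is a norm $g$ on $\mathbf R^n$ that is invariant under permutations and sign changes. We normalize $g(e_1)=1$ and put $\|X\|_g=g(\lambda(X))$. The dual norm is generated by the dual gauge $g_*$, and $g$ is monotone in the absolute values of its arguments [5, Chap. IV]. Define

$$\varphi(k)=g(e_1+\dots+e_k),\qquad \rho(k)=\frac{\varphi(k)}{\sqrt k},\qquad
\kappa=\max_{1\le k,m\le n}\ \min\Big\{k,\ m,\ \frac{\rho(k)}{\rho(m)}\Big\}.\tag{2}$$

**Definition 1** A *method* is a deterministic procedure that knows $g$ and $C$ but not $L$. It chooses pairs $(H,R)$ adaptively, receives the solutions of (1), and returns a matrix $Z$. All other computations are exact and free. The method has *ratio* $A$ if $Z\in L$ and $\|C-Z\|_g\le A\,\omega(L)$ for all $C$ and $L$.

**Theorem 2** *Let $g$ be any symmetric gauge on $\mathbf R^n$, and let $\mathbf E=\mathbf S^n$ or $\mathbf D^n$. Then $1\le\kappa\le n^{1/3}$, and the following hold.*

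(i) *For $0<\epsilon\le1$ there is a method with ratio $1+\epsilon$ that solves*

$$O\Big(\min\Big\{\frac\kappa\epsilon,\ \frac{n^{1/3}}{\epsilon^{2/3}}+\frac1\epsilon\Big\}\log^8\frac{2n}\epsilon\Big)$$

*Newton systems. The implied constant is absolute. If $\mathbf E=\mathbf D^n$, the method uses only diagonal operators $H$.*

(ii) *For $A\ge1$, every method with ratio $A$ solves more than $\kappa/(72A)$ Newton systems on some instance.*

Thus, at fixed accuracy, no unitarily invariant norm needs $\sqrt n$ systems. Moreover, each matrix problem costs the same as its diagonal version up to logarithmic factors.

### 1.2 Earlier work

The exponent $1/3$ was obtained for maximum flow by Christiano et al. [10], and for $\ell_1$ and $\ell_\infty$ regression in [9, 12]. For $\ell_p$ regression, Bubeck et al. [7] obtained the exponent $|1/2-1/p|$ and showed that sign-symmetric self-concordant barriers cannot match it. Adil et al. [1] improved the exponent to the one in Fig. 1, at high accuracy.

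Theorem 2(ii) shows that the exponents of [1, 9, 12] cannot be lowered in the sense of Definition 1, even at constant accuracy. For a general gauge we know of no published bound below order $\sqrt n$, which follows from smoothing [16]. Gradient methods for Schatten norms are treated in [11].

| Norm | Order of $\kappa$ | Earlier upper bound for vectors, fixed accuracy | Ref |
|---|---|---|---|
| spectral, nuclear ($\ell_\infty$, $\ell_1$) | $n^{1/3}$ | $\tilde O(n^{1/3})$ | [9, 12] |
| Schatten $p$ ($\ell_p$) | $n^{\frac{\lvert p-2\rvert}{2p+\lvert p-2\rvert}}$ | $\tilde O_p\big(n^{\frac{\lvert p-2\rvert}{2p+\lvert p-2\rvert}}\big)$ | [1] |
| Ky Fan $r$ | $\max\{r^{1/3},\min\{n^{1/3},\sqrt{n/r}\}\}$ | $\tilde O(\sqrt n)$ | [16] |
| arbitrary | at most $n^{1/3}$ | $\tilde O(\sqrt n)$ | [16] |

**Fig. 1** Numbers of Newton systems; $\tilde O$ hides logarithmic factors

The earlier lower bounds known to us restrict the trajectory of an IPM [2, 21], or concern other oracles, such as the ball oracle of [8]. Our lower bound places no restriction on the trajectory. It does not cover randomized methods, or methods that read the constraint matrices, for instance to compute Lewis weights [13, 19].

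Several ideas below are borrowed. Weights that only increase come from [10, 12]. Splitting a symmetric norm into levels is used in [3, 6]. The inequality in Lemma 7 is the one behind Spingarn's method of partial inverses [20]. The binary decomposition of time in (8) is the Rademacher–Menshov device. The lower bound uses a resisting oracle in the sense of [15].

Section 2 introduces the proximity function, and Section 3 describes and analyzes the algorithm. Section 4 proves both parts of Theorem 2 and applies them. Section 5 lists what remains open.

## 2 Properties of the new proximity function

For a positive definite operator $H$ we write $\|P\|_H^2=P\bullet HP$. The Frobenius norm is $\|\cdot\|_F$, and $I$ is the identity matrix. The functions in (2) for $g_*$ are denoted by $\varphi_*$ and $\rho_*$.

### 2.1 Some technical results

Call a pair of real numbers $K,\vartheta\ge1$ *admissible* if $\rho(k)\le\vartheta\rho(m)$ for all integers $k,m$ with $K<k,m\le n$.

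**Lemma 3** *The following statements hold.*

(a) *$\varphi(k)\varphi_*(k)=k$. Hence $\rho_*=1/\rho$, and $g$ and $g_*$ have the same $\kappa$ and the same admissible pairs.*

(b) *If $k\le m$, then $\rho(k)/\rho(m)$ and its reciprocal are at most $\sqrt{m/k}$. Hence $1\le\kappa\le n^{1/3}$.*

(c) *The pair $(\kappa,\kappa)$ is admissible, and so is $(K,\max\{1,\sqrt{n/K}\})$ for every $K\ge1$.*

(d) *If $(K,\vartheta)$ is admissible and $k\le\min\{K,m\}$, then $\sqrt m\,\varphi(k)/\varphi(m)\le\vartheta\sqrt{2K}$.*

*Proof* The number $\varphi_*(k)$ is the maximum of $x_1+\dots+x_k$ subject to $g(x)\le1$. Average a maximizer over permutations of the first $k$ coordinates and sign changes of the others. The result is a multiple of $e_1+\dots+e_k$, which gives (a).

Both $\varphi$ and $\varphi_*$ are nondecreasing. This gives the first assertion of (b), and the second follows from $\min\{k,\sqrt{n/k}\}\le n^{1/3}$. Part (c) follows from (2) and (b).

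In (d), if $m\le K$, the left side is at most $\sqrt K$. Otherwise let $k_0=\lfloor K\rfloor+1\le\min\{m,2K\}$. The left side is then at most $\sqrt{k_0}\,\rho(k_0)/\rho(m)\le\vartheta\sqrt{2K}$. □

Put

$$\mathcal W_m=\{W\in\mathbf E:\ 0\preceq W\preceq I/m,\ \mathrm{Tr}\,W\le1\}.$$

Let $\mathcal I_X$ and $\mathcal I_S$ be two disjoint copies of the set of pairs $i=(\sigma_i,m_i)$, where $\sigma_i=\pm1$ and $m_i\le n$ is a power of two. Their union $\mathcal I$ has $N=4(1+\lfloor\log_2n\rfloor)$ elements. Set

$$c_i=\sigma_i\varphi_*(m_i)\quad(i\in\mathcal I_X),\qquad c_i=\sigma_i\varphi(m_i)\quad(i\in\mathcal I_S).$$

For a tuple $W=(W_i)_{i\in\mathcal I}$ with $W_i\in\mathcal W_{m_i}$, define

$$X(W)=\sum_{i\in\mathcal I_X}c_iW_i,\qquad S(W)=\sum_{i\in\mathcal I_S}c_iW_i.$$

**Lemma 4** *If $\|X\|_g\le1$ and $\|S\|_{g_*}\le1$, then $(X,S)=(X(W),S(W))$ for some such tuple $W$.*

*Proof* Order the eigenvalues of $X$ by decreasing modulus. The $j$-th has modulus at most $1/\varphi(j)$. For a power of two $m$, at most $m$ eigenvalues have index in $[m,2m)$, and each has modulus at most $1/\varphi(m)=\varphi_*(m)/m$. The positive and negative parts of the corresponding spectral block therefore lie in $\varphi_*(m)\mathcal W_m$. The same argument with $g_*$ applies to $S$. □

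### 2.2 The kernel function

We use the kernel

$$\psi(s)=\Big(s+\frac1n\Big)\log(1+ns),\qquad s\ge0.\tag{3}$$

For $W\in\mathcal W_m$ we have $0\le\mathrm{Tr}\,\psi(W)\le2\log(1+n)$.

**Lemma 5** *For $W,W'\succeq0$,*

$$\mathrm{Tr}\big(\psi(W')-\psi(W)-\psi'(W)(W'-W)\big)\ge\big\|(W'+I/n)^{1/2}-(W+I/n)^{1/2}\big\|_F^2.$$

*Proof* First let $W'$ and $W$ be scalars, and put $a=W'+1/n$, $b=W+1/n$. The left side is $a\log(a/b)-a+b$. Since $\log(a/b)\ge2(1-\sqrt{b/a})$, it is at least $(\sqrt a-\sqrt b)^2$.

In general, take orthonormal eigenbases $(u_j)$ of $W'$ and $(v_k)$ of $W$. Each side equals the sum of its scalar versions over all pairs of eigenvalues, with weights $(u_j^Tv_k)^2$. □

## 3 Analysis of the algorithm

Fix $0<\epsilon\le1$ and an admissible pair $(K,\vartheta)$. The algorithm either proves $\omega(L)>1$ or finds $Z\in L$ with $\|C-Z\|_g<1+\epsilon$. Its parameters are

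$$\eta=\frac\epsilon{N^3},\qquad \frac1\delta=K+\frac{3(\vartheta+\ell\sqrt N)}\eta,\qquad T=2^{\ell-1},\tag{4}$$

where $\ell\ge2$ is the least integer for which $T\ge4N^2/\delta$.

### 3.1 The iterates and the scaling

Let $\mathcal X_t\subseteq L$ and $\mathcal Y_t\subseteq L^\perp$ be the spans of the matrices $D_X$ and $D_S$ obtained from the first $t$ systems. Let $\mathcal F_t$ be the set of tuples $W$, with $W_i\in\mathcal W_{m_i}$, for which $X=X(W)$ and $S=S(W)$ satisfy

$$C-X\in\mathcal Y_t^\perp,\qquad\|X\|_g\le1,\tag{5}$$

$$S\in\mathcal X_t^\perp,\qquad\|S\|_{g_*}\le1,\qquad C\bullet S\ge1+\epsilon.\tag{6}$$

These sets are compact, convex and decreasing in $t$, and they are known to the algorithm.

Given a matrix $B_t\succeq0$, define the quadratic forms and the proximity function

$$Q_{i,t}(P)=m_i\,\mathrm{Tr}P^2+\frac{m_i^2}{2N\ell}\,\mathrm{Tr}(B_tP^2),\qquad
\Psi_t(W)=\sum_{i\in\mathcal I}\big(\mathrm{Tr}\,\psi(W_i)+Q_{i,t}(W_i)\big).\tag{7}$$

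The iterate $W^t$ is the minimizer of the strictly convex function $\Psi_t$ on $\mathcal F_t$. We write

$$\phi_t=\Psi_t(W^t),\qquad X_t=X(W^t),\qquad S_t=S(W^t),\qquad V_i^t=(W_i^t+I/n)^{1/2}.$$

The matrix $B_t$ is built from the earlier iterates. For an integer $s\ge1$, let $s^-$ be $s$ with its lowest nonzero binary digit set to zero. Put

$$\Delta_i^0=V_i^0,\qquad\Delta_i^s=V_i^s-V_i^{s^-},\qquad B_t=\sum_{i\in\mathcal I}\ \sum_{0\le s<t}(\Delta_i^s)^2.\tag{8}$$

Finally, let $M_i$ be the positive definite operator with $\|P\|_{M_i}^2=Q_{i,t}(P)/c_i^2$. For $i\in\mathcal I_X$ and $j\in\mathcal I_S$, set

$$H_{ij}=\begin{cases}(\eta/\delta)\,M_i,&m_i\ge m_j,\\[2pt](\delta/\eta)\,M_j^{-1},&m_i<m_j,\end{cases}\qquad
H_t=\Big(\sum_{i\in\mathcal I_X}\Big(\sum_{j\in\mathcal I_S}H_{ij}\Big)^{-1}\Big)^{-1}.\tag{9}$$

If $\mathbf E=\mathbf D^n$, all these operators are diagonal.

> **Algorithm 1**
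>
> **Input:** $C$, $\epsilon$, and an admissible pair $(K,\vartheta)$.
>
> Set $t:=0$, $\mathcal X_0:=\mathcal Y_0:=\{0\}$ and $B_0:=0$.
>
> **while** $\mathcal F_t\ne\emptyset$ **do**
>
> 1. Minimize $\Psi_t$ on $\mathcal F_t$ to obtain $W^t$.
> 2. Solve (1) with $H=H_t$ and $R=H_t(C-X_t)+S_t$.
> 3. Set $\mathcal X_{t+1}:=\mathcal X_t+\mathbf RD_X$ and $\mathcal Y_{t+1}:=\mathcal Y_t+\mathbf RD_S$.
> 4. Form $B_{t+1}$ by (8) and set $t:=t+1$.
>
> **end**
>
> Return a minimizer $Z$ of $\|C-Z\|_g$ on $\mathcal X_t$.

**Lemma 6** *If Algorithm 1 stops with $\|C-Z\|_g\ge1+\epsilon$, then $\omega(L)>1$.*

*Proof* By (D) applied to the subspace $\mathcal X_t$, some $S$ satisfies (6). Since $\mathcal F_t$ is empty, Lemma 4 shows that no $X$ satisfies (5). As $L\subseteq\mathcal Y_t^\perp$, it follows that $\omega(L)>1$. □

**Lemma 7** *If $\mathcal F_{t+1}\neq\emptyset$, then*

$$\|X_{t+1}-X_t\|_{H_t}+\|S_{t+1}-S_t\|_{H_t^{-1}}\ge2\sqrt\epsilon.$$

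*Proof* Write $H=H_t$, $U=C-X_{t+1}$ and $S=S_{t+1}$. By (5) and (6),

$$U\bullet S\ge(1+\epsilon)-1=\epsilon,\qquad U\bullet D_S=0,\qquad D_X\bullet S=0.$$

Also $D_X\bullet D_S=0$. Using $4P\bullet P'\le\|HP+P'\|_{H^{-1}}^2$, we obtain

$$4\epsilon\le4(U-D_X)\bullet(S-D_S)\le\|HU+S-R\|_{H^{-1}}^2=\|H(X_t-X_{t+1})+(S_{t+1}-S_t)\|_{H^{-1}}^2.$$

The triangle inequality finishes the proof. □

### 3.2 Growth of the proximity function

**Lemma 8** *Let $t\le T$ and $\mathcal F_t\ne\emptyset$. Then for $0\le s<t$,*

$$\sum_{i\in\mathcal I}\big(\|V_i^t-V_i^s\|_F^2+Q_{i,s}(W_i^t-W_i^s)\big)\le\phi_t-\phi_s.\tag{10}$$

*Moreover, $0\le\phi_t\le2N^2$.*

*Proof* We have $W^t\in\mathcal F_s$, and $\Psi_t\ge\Psi_s$ because $B_t\succeq B_s$. Optimality of $W^s$ gives $\nabla\Psi_s(W^s)\bullet(W^t-W^s)\ge0$. Hence

$$\phi_t-\phi_s\ge\Psi_s(W^t)-\Psi_s(W^s)-\nabla\Psi_s(W^s)\bullet(W^t-W^s),$$

and (10) follows from Lemma 5. In particular, the sequence $\phi_s$ is nondecreasing. It is nonnegative by (7).

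Sort the integers $1\le s<t$ by the position of their lowest nonzero binary digit. There are fewer than $\ell$ classes, and within a class the intervals $(s^-,s]$ are disjoint. By (10), each class contributes at most $\phi_t$ to $\mathrm{Tr}B_t$. Since $\mathrm{Tr}(\Delta_i^0)^2\le2$, we get

$$\mathrm{Tr}B_t\le2N+\ell\phi_t.$$

For $W\in\mathcal W_m$ we have $m\,\mathrm{Tr}W^2\le1$ and $m^2W^2\preceq I$. Therefore

$$\phi_t\le N\big(2\log(1+n)+1\big)+\frac{\mathrm{Tr}B_t}{2\ell}\le2N\big(\log(1+n)+1\big)+\frac{\phi_t}2.$$

Since $\log(1+n)+1\le N/2$, this gives $\phi_t\le2N^2$. □

The next lemma is the step that produces $\kappa$. Small levels are controlled through the kernel, and large levels through the Frobenius norm.

**Lemma 9** *Let $1\le t<T$, $\mathcal F_{t+1}\ne\emptyset$ and $\phi_{t+1}-\phi_{t-1}\le\delta$. Put $P_i=c_i(W_i^{t+1}-W_i^t)$. Then $\|P_i\|_{M_i}^2\le\delta$ for all $i\in\mathcal I$. If one of $i,j$ lies in $\mathcal I_X$, the other lies in $\mathcal I_S$, and $m_j\le m_i$, then*

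$$\|P_j\|_{M_i^{-1}}^2\le\eta^2/\delta.$$

*Proof* The first assertion follows from (10).

For the second, Lemma 3(a) lets us assume $i\in\mathcal I_X$; the other case is identical with $g_*$ in place of $g$. Write $m=m_i$, $k=m_j$ and $\Gamma=W_j^{t+1}-W_j^t$. Then

$$|c_ic_j|=\frac{m\varphi(k)}{\varphi(m)}=\sqrt{mk}\,\frac{\rho(k)}{\rho(m)}.$$

It suffices to prove that

$$\sqrt\delta\,|c_ic_j|\,|P\bullet\Gamma|\le\eta\qquad\text{whenever }Q_{i,t}(P)\le1.\tag{11}$$

Note that such a matrix $P$ satisfies $\|P\|_F\le1/\sqrt m$.

**Case 1** Assume $k>K$. By (10), $k\|\Gamma\|_F^2\le\delta$. The left side of (11) is therefore at most $\delta\rho(k)/\rho(m)\le\vartheta\delta\le\eta$.

**Case 2** Assume $k\le K$. Put $V=V_j^{t-1}$, $E_1=V_j^t-V$ and $E_2=V_j^{t+1}-V$. By (10), each of $E_1$, $E_2$ and $E_2-E_1$ has Frobenius norm at most $\sqrt\delta$. We have

$$\Gamma=V(E_2-E_1)+(E_2-E_1)V+E_2^2-E_1^2,$$

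so that

$$|P\bullet\Gamma|\le2\sqrt\delta\,\|PV\|_F+2\delta\|P\|_F.$$

Deleting the binary digits of $t-1$ one at a time writes $V$ as a sum of at most $\ell$ matrices $\Delta_j^s$ with distinct indices $s<t$. By the Cauchy–Schwarz inequality, (8) and (7),

$$\|PV\|_F^2\le\ell\,\mathrm{Tr}(B_tP^2)\le\frac{2N\ell^2}{m^2}.$$

Hence the left side of (11) is at most

$$2\sqrt{2N}\,\ell\,\delta\,\frac{\varphi(k)}{\varphi(m)}+2\delta^{3/2}\,\frac{\sqrt m\,\varphi(k)}{\varphi(m)}.$$

Now $\varphi(k)\le\varphi(m)$ and $K\delta\le1$. By Lemma 3(d) and (4), the last expression is at most $3(\ell\sqrt N+\vartheta)\delta\le\eta$. □

**Theorem 10** *If $1\le t<T$ and $\mathcal F_{t+1}\ne\emptyset$, then $\phi_{t+1}-\phi_{t-1}>\delta$.*

*Proof* Suppose not. By Lemma 9 and both cases of (9), for all $i\in\mathcal I_X$ and $j\in\mathcal I_S$,

$$\|P_i\|_{H_{ij}}^2\le\eta,\qquad\|P_j\|_{H_{ij}^{-1}}^2\le\eta.$$

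Since inversion reverses the order of positive definite operators, (9) gives

$$H_t\preceq\sum_{j\in\mathcal I_S}H_{ij}\quad\text{for each }i,\qquad H_t^{-1}\preceq\sum_{i\in\mathcal I_X}H_{ij}^{-1}\quad\text{for each }j.$$

Thus $\|P_i\|_{H_t}^2$ and $\|P_j\|_{H_t^{-1}}^2$ are at most $N\eta/2$. Summing over the $N/2$ indices on each side yields

$$\|X_{t+1}-X_t\|_{H_t}+\|S_{t+1}-S_t\|_{H_t^{-1}}\le N\sqrt{N\eta/2}=\sqrt{\epsilon/2}.$$

This contradicts Lemma 7. □

## 4 Iteration bounds

### 4.1 Upper bound for the number of Newton systems

*Proof of Theorem 2(i)* If $\mathcal F_T$ were nonempty, Theorem 10 applied for $t=1,3,\dots,T-1$ would give $\phi_T>T\delta/2\ge2N^2$, contrary to Lemma 8. So Algorithm 1 solves at most $T$ systems.

We use one of the two admissible pairs

$$(K,\vartheta)=(\kappa,\kappa),\qquad (K,\vartheta)=\big(n^{1/3}\epsilon^{-2/3},\ \max\{1,(n\epsilon)^{1/3}\}\big)$$

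given by Lemma 3(c). Put $\Lambda=\log(2n/\epsilon)$. For either pair, $N$ and $\ell$ are $O(\Lambda)$, and the minimality of $\ell$ gives

$$T\le8N^2/\delta=O\big((K+\vartheta/\epsilon)\Lambda^{13/2}\big).$$

It remains to search for the optimal value. One system with $H$ the identity and $R=C$ gives the Frobenius projection $Z_0$ of $C$ on $L$. Let $r=\|C-Z_0\|_F$. If $r=0$, we return $Z_0$. Otherwise, since $\|X\|_F/\sqrt n\le\|X\|_g\le\sqrt n\|X\|_F$, we have a lower bound $l=r/\sqrt n$ for $\omega(L)$ and a feasible point of value $u\le nl$.

Run Algorithm 1 on $C/\sqrt{lu}$ with accuracy $\epsilon/4$. By Lemma 6, we can either raise $l$ to $\sqrt{lu}$, or obtain a feasible point of value less than $(1+\epsilon/4)\sqrt{lu}$. In both cases the new quotient $u/l$ is at most $(1+\epsilon/4)$ times the square root of the old one.

After $j$ runs the quotient is at most $(1+\epsilon/4)^2n^{2^{-j}}$. So $O(\Lambda)$ runs bring it down to $(1+\epsilon/4)^3\le1+\epsilon$. □

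### 4.2 Lower bound for the number of Newton systems

We work in $\mathbf R^n$, with inner product $x\cdot y$ and Euclidean norm $|x|$.

**Lemma 11** *Let $b\ge400$, and let $U\subseteq\mathbf R^b$ be a subspace with $\dim U\le b/100$. For more than half of the vectors $\sigma\in\{\pm1\}^b$ there is $p\in U^\perp$ with $\|p\|_\infty\le1$ and $p\cdot\sigma\ge b/4$.*

*Proof* Consider the sign patterns of the vectors in $U$, with zero counted as positive. They shatter no set of $\dim U+1$ coordinates. Indeed, such a set supports some $h\in U^\perp$ with a positive entry, and no vector of $U$ can be negative where $h_i>0$ and nonnegative where $h_i<0$.

A family of patterns that shatters no $d+1$ coordinates has at most $\sum_{j\le d}\binom bj$ members [18]. So there are at most $(100e)^{b/100}\le e^{b/16}$ patterns.

By Hoeffding's inequality, a uniformly random $\sigma$ lies within Hamming distance $b/4$ of a given pattern with probability at most $e^{-b/8}$. Hence, with probability at least $1-e^{-b/16}>1/2$, we have $\|\sigma-u\|_1\ge b/4$ for all $u\in U$. The vector $p$ then exists by duality. □

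**Lemma 12** *Let $T,b,s$ be positive integers with $s\le b$, $b\ge400T$ and $Tb<n$. Let $\alpha,\beta>0$ satisfy $\alpha\beta\sqrt{bs}\ge12$. Any $T$ adaptively chosen pairs $(H,R)$ can be answered by pairs $(x,y)$ with $Hx+y=R$ so that the following holds. If $\mathcal X$ and $\mathcal Y$ are the spans of the vectors $x$ and $y$, there are $u,v\in\mathbf R^n$ with $u_1=v_1=0$ and*

$$\mathcal X\perp\mathcal Y,\qquad e_1+u\perp\mathcal Y,\qquad e_1+v\perp\mathcal X.$$

*Here $u$ has at most $Tb$ nonzero entries, of modulus at most $\alpha$, and $v$ has at most $Ts$ nonzero entries, of modulus at most $\beta$.*

*Proof* Fix disjoint sets $J_1,\dots,J_T\subseteq\{2,\dots,n\}$ of size $b$. Start with $\mathcal X=\mathcal Y=\{0\}$ and $a=c=e_1$. Before round $t$ we maintain the following two properties.

(I1) $\mathcal X\perp\mathcal Y$, $\ a\perp\mathcal Y$, $\ c\perp\mathcal X$ and $a\cdot c=1$.

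(I2) The vectors $a$, $c$ and all vectors in $\mathcal X$ vanish on $J_t\cup\dots\cup J_T$.

Let $(H,R)$ be the $t$-th pair. Let $\mathcal Y'$ be the span of $\mathcal Y$ and the coordinate vectors indexed by $J_{t+1}\cup\dots\cup J_T$. Then $\mathcal X$ and $a$ are orthogonal to $\mathcal Y'$.

A bar denotes multiplication by $H^{1/2}$ for the objects $x,a,p,\mathcal X$, and by $H^{-1/2}$ for the objects $y,c,q,\sigma,\mathcal Y'$. Inner products between the two groups are preserved. The equation to be satisfied becomes $\bar x+\bar y=z$, where $z=H^{-1/2}R$. Let

$$F=\mathrm{span}(\bar{\mathcal X},\bar{\mathcal Y}',\bar a,\bar c,z),$$

and let $\Pi$ be the orthogonal projector on $F^\perp$.

*Step 1: two perturbations supported on $J_t$.* Put $\tau=\sum_{i\in J_t}|\Pi H^{-1/2}e_i|^2$. Average over all supports of size $s$ in $J_t$ and all signs. This yields a vector $q$ with $s$ nonzero entries, each equal to $\pm\beta$, such that

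$$|\Pi\bar q|^2\ge\beta^2s\tau/b.$$

For $p$ supported on $J_t$, the requirement $\bar p\perp F+\mathbf R\bar q$ amounts to at most $2(t-1)+4\le b/100$ linear conditions, because orthogonality to the later blocks is automatic.

By Markov's inequality, at least half of the sign vectors $\sigma$ on $J_t$ satisfy $|\Pi\bar\sigma|^2\le2\tau$. By Lemma 11, for one of these there is $p$ supported on $J_t$ with

$$\bar p\perp F+\mathbf R\bar q,\qquad\|p\|_\infty\le\alpha,\qquad p\cdot\sigma\ge\alpha b/4.$$

Since $p\cdot\sigma=\bar p\cdot\Pi\bar\sigma\le|\bar p|\sqrt{2\tau}$, we conclude that $\tau>0$ and

$$|\bar p|\,|\Pi\bar q|\ge\alpha\beta\sqrt{bs/32}\ge2.\tag{12}$$

*Step 2: the answer.* Put $\lambda=|\bar p|/\sqrt2$ and $\mu=|\Pi\bar q|/\sqrt2$. By (12), $\lambda\mu\ge1$. For a sign to be chosen below, let

$$w=\frac1{\sqrt2}\Big(\frac{\bar p}{|\bar p|}\pm\frac{\Pi\bar q}{|\Pi\bar q|}\Big).$$

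This is a unit vector orthogonal to $F$, with $w\cdot\bar p=\lambda$ and $w\cdot\bar q=\pm\mu$. The subspace

$$G=\bar{\mathcal X}+\mathbf R(\bar a+\lambda w)$$

is orthogonal to $\bar{\mathcal Y}'$. It is also orthogonal to $\bar c-w/\lambda$, because $a\cdot c=1$.

Let $\bar x$ be the orthogonal projection of $z$ on $G$, and let $\bar y=z-\bar x$. Then $Hx+y=R$, $x\perp\mathcal Y'$, $y\perp\mathcal X$ and $x\perp y$.

Write $\bar x=x_0+\xi w$ with $x_0\in F$. Neither $x_0$ nor $\xi$ depends on the sign, since an isometry fixing $F$ exchanges the two choices of $w$. We may therefore choose the sign so that

$$|x\cdot q|=|x_0\cdot\bar q\pm\xi\mu|\ge|\xi|\mu.$$

*Step 3: the update.* From $\bar y\perp\bar a+\lambda w$ and $\bar y\cdot w=-\xi$ we get $y\cdot a=\lambda\xi$. Since $z-x_0\in F$, we also have $y\cdot p=-\lambda\xi$. Hence $y\perp a+p$.

From $\bar x\perp\bar c-w/\lambda$ we get

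$$|x\cdot c|=|\xi|/\lambda\le|\xi|\mu\le|x\cdot q|.$$

Hence $x\perp c+\theta q$ for some $\theta\in[-1,1]$.

Replace $a$ by $a+p$ and $c$ by $c+\theta q$, and add $x$ to $\mathcal X$ and $y$ to $\mathcal Y$. By construction, $p$ is orthogonal to the old $\mathcal Y$, to the old $c$ and to $q$. By (I2), $q$ is orthogonal to the old $\mathcal X$ and to the old $a$. So (I1) persists. Property (I2) holds for round $t+1$ because $x\perp\mathcal Y'$.

After round $T$, take $u=a-e_1$ and $v=c-e_1$. □

*Proof of Theorem 2(ii)* It suffices to treat $\mathbf E=\mathbf D^n$. Indeed, if $L\subseteq\mathbf D^n$, then $D_X$ in a system on $\mathbf S^n$ depends only on the restrictions to $\mathbf D^n$ of the quadratic form of $H$ and the linear form of $R$. The other component is $D_S=R-HD_X$.

Take $C=e_1$, and suppose that a method with ratio $A$ always solves at most $T=\lfloor\kappa/(72A)\rfloor$ systems. If $T=0$, it fails on $L=\{0\}$ or on $L=\mathbf R^n$. So let $T\ge1$. By adding dummy systems we may assume that exactly $T$ are solved.

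Let $k,m$ attain the maximum in (2), and put $k_0=\min\{k,m\}$ and $k_1=\max\{k,m\}$. By Lemma 3(b), $k_1\ge\kappa^2k_0\ge\kappa^3$. Set

$$b=\lfloor(k_1-1)/T\rfloor\ge\frac{k_1}{2T},\qquad s=\lfloor k_0/T\rfloor\ge\frac{k_0}{2T}.$$

Since $\kappa\ge72T$, we have $s\le b$, $b\ge400T$ and $Tb<n$. The numbers $\alpha_0=1/(3A\varphi(m))$ and $\beta_0=1/\varphi_*(k)$ satisfy

$$\alpha_0\beta_0\sqrt{bs}\ge\frac{\rho(k)}{6AT\rho(m)}\ge\frac\kappa{6AT}\ge12.$$

If $m>k$, answer the method by Lemma 12 with $(\alpha,\beta)=(\alpha_0,\beta_0)$. If $m<k$, rewrite each system as $H^{-1}y+x=H^{-1}R$, and use Lemma 12 with the roles of $x$ and $y$ exchanged and $(\alpha,\beta)=(\beta_0,\alpha_0)$.

In both cases we obtain $\mathcal X\perp\mathcal Y$ and vectors $a\perp\mathcal Y$, $c\perp\mathcal X$ with $a_1=c_1=1$. The vector $a-e_1$ has at most $m$ nonzero entries, bounded by $\alpha_0$. The vector $c-e_1$ has at most $k$ nonzero entries, bounded by $\beta_0$. Therefore

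$$g(e_1-a)\le\frac1{3A},\qquad g_*(c)\le2.$$

Both $L_1=\mathcal X$ and $L_2=\mathcal X+\mathbf Ra$ contain $\mathcal X$ and are orthogonal to $\mathcal Y$. All the answers are thus correct for both subspaces, and the method returns the same $Z$ for both. Feasibility for $L_1$ forces $Z\in\mathcal X$. Hence

$$g(e_1-Z)\ge\frac{(e_1-Z)\cdot c}{g_*(c)}\ge\frac12,\qquad\text{whereas}\qquad\omega(L_2)\le\frac1{3A}.\tag{13}$$

The method does not have ratio $A$ on $L_2$, a contradiction. □

### 4.3 Particular norms and interior-point methods

We first verify the second column of Fig. 1.

For the Schatten $p$-norm, $1\le p\le\infty$, we have $\rho(k)=k^{1/p-1/2}$. With $\gamma=|1/p-1/2|$, formula (2) becomes $\kappa=\max_k\min\{k,(n/k)^\gamma\}$. This is within a factor two of $n^{\gamma/(1+\gamma)}$.

For the Ky Fan $r$-norm, $\varphi(k)=\min\{k,r\}$. So $\rho$ increases up to $k=r$ and decreases afterwards, and

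$$\kappa=\max\Big\{\max_{k\le r}\min\{k,\sqrt{r/k}\},\ \max_{k\ge r}\min\{k,\sqrt{n/k}\}\Big\}.$$

This has the order shown in Fig. 1. It is not monotone in $r$: it has order $n^{1/3}$ at $r=1$ and $r=n$, and order $n^{1/5}$ near $r=n^{3/5}$.

The lower bound also applies to IPMs run on an SDO reformulation. For the spectral norm, the usual one is

$$\min\{t:\ \mathrm{diag}(tI-C+Z,\ tI+C-Z)\succeq0,\ Z\in L\}.\tag{14}$$

Take $C=e_1e_1^T$. The point $Z=0$, $t=2$, together with the multiplier $I_{2n}/(2n)$, is strictly feasible for every $L$.

**Corollary 13** *Consider a deterministic feasible IPM for (14) that starts at this point and accesses $L$ only through Newton systems of (14). Its kernel function, positive definite scalings, barrier updates and step sizes may otherwise be arbitrary. There is a subspace $L$ for which, after $\lfloor\kappa/72\rfloor=\Omega(n^{1/3})$ systems ($n$ large), the objective value still exceeds the optimum by at least $1/6$.*

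*Proof* Solving a Newton system of (14) amounts to minimizing a strictly convex quadratic function of $(Z,t)$ over $L\times\mathbf R$. Eliminating $t$ leaves one system of the form (1). The iterate $Z$ is feasible, so (13) applies with $A=1$. □

## 5 Conclusion

For every unitarily invariant norm, and at fixed accuracy, we have determined up to logarithmic factors how many Newton systems a deterministic method needs for (P) when it has no other access to the constraints. The answer is the number $\kappa$ in (2). It depends only on the norms of the orthogonal projectors, never exceeds $n^{1/3}$, and is the same for matrices and for vectors.

Three questions remain open. The first is the arithmetic cost: Algorithm 1 solves an auxiliary convex problem in each iteration, and for matrices its scaling need not have the Nesterov–Todd form. The second is whether randomization can beat $\kappa$. The third is whether $\tilde O(d^{1/3})$ systems suffice, at fixed accuracy, for every norm on $\mathbf R^d$ without any symmetry assumption.
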